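# A Short Proof of the Equilibrium Guarantee for Risk-Averse Meta-Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Trading agents are often compared in simulation, with payoffs that reward profit and penalize variance. Gao, Lui and Hernandez-Leal (2021) stated how many simulations suffice for an equilibrium of the estimated game to be an approximate equilibrium of the true game. We give a short proof of this guarantee, in which an orthogonality argument replaces their expansion of the squared sample variance. The statement needs one correction: the printed sample size contains the square of the sub-Gaussian parameter, and in that form the theorem is false. We show that the fourth power is the only valid exponent, and prove the theorem with that exponent and a smaller constant. The printed bound follows unchanged for returns in $[-1,1]$. Additionally, at the usual confidence levels the proof allows arbitrary dependence between players.

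## 1 Introduction

A market populated by learning agents rarely comes with a payoff table. Empirical game theory (EGT) builds one by simulating each combination of strategies and then studies the estimated game (Wellman et al., 2024). This is useful only if the equilibria of that game say something about the true one.

In finance, a payoff should also account for risk. Gao et al. (2021) therefore score a strategy by its mean return minus a multiple of its variance. Their Theorem 4 gives an explicit number of simulations after which, with probability $1-\delta$, an equilibrium of the estimated game is a $2\epsilon$-Nash equilibrium of the true game. Their abstract presents this analysis as the first of its kind, and we take it as their main theorem. We do not treat their separate results on Q-learning.

The main computation in their proof concerns the sample variance. They square it, split the result into three quartic sums, evaluate the mixed moments and collect terms. None of this is needed, because the error of the sample variance is a sum of orthogonal terms whose mean square can be read off directly.

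In summary, we prove the guarantee in four short steps, quoting only the inequalities of Hoeffding and Chebyshev (Theorem 1). We change one exponent in the statement and show that the change is forced (Proposition 1). Lastly, we examine an independence hypothesis that the original proof uses implicitly (Proposition 2).

## 2 Preliminaries

### 2.1 Empirical Game Theory

There are $p$ players, and player $i$ has a finite strategy set $S^i$. Simulating a profile $\pi\in S^1\times\dots\times S^p$ gives player $i$ a random return $X^i(\pi)$. We call a pair $(i,\pi)$ an *entry*, so the number of entries is
$$M=p\,|S^1|\cdots|S^p|.$$

A payoff table $g$ extends to mixed profiles $\mathbf x=(x^1,\dots,x^p)$ by averaging: $g^i(\mathbf x)=\mathbb E_{\pi\sim\mathbf x}[g^i(\pi)]$.

**Definition 1.** A mixed profile $\mathbf x$ is an *$\epsilon$-Nash equilibrium* of $g$ if $g^i(\pi^i,\mathbf x^{-i})\le g^i(\mathbf x)+\epsilon$ for all $i$ and all $\pi^i\in S^i$. When $\epsilon=0$ it is a *Nash equilibrium*.

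### 2.2 Risk-Averse Payoffs

Fix $\beta>0$. For each entry we observe $n\ge2$ independent copies $X_1,\dots,X_n$ of $X=X^i(\pi)$. The true payoff and the meta-game payoff are
$$h^i(\pi)=\mathbb E[X]-\beta\operatorname{Var}[X],\qquad \hat h^i(\pi)=\bar X-\beta V,$$
where
$$\bar X=\frac1n\sum_{j=1}^nX_j,\qquad V=\frac1{n-1}\sum_{j=1}^n(X_j-\bar X)^2 .$$
We say that *entries are sampled independently* if the $M$ samples are mutually independent.

The next assumption is that of Gao et al. As in their proof, it concerns the return of a single simulation.

**Assumption 1.** There are $R,\omega>0$ such that every return $X=X^i(\pi)$ lies in $[-R,R]$ almost surely and satisfies
$$\mathbb E\big[e^{c(X-\mathbb E[X])}\big]\le e^{c^2\omega^2/2}\qquad\text{for all }c\in\mathbb R.\tag{1}$$

Hoeffding (1963) showed that every $X$ with values in $[-R,R]$ satisfies (1) with $\omega=R$, and that
$$\mathbb P\big[|\bar X-\mathbb E[X]|>t\big]\le2e^{-nt^2/(2R^2)}\qquad\text{for all }t>0.\tag{2}$$

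## 3 Related Work

Tuyls et al. (2018) observed that an error of at most $\epsilon$ in every entry costs at most $2\epsilon$ in the equilibrium condition. They combined this with (2) and a product over entries to handle risk-neutral payoffs. Cousins et al. (2022) give variance-sensitive bounds in the same framework.

Gao et al. (2021) passed to risk-averse payoffs by treating the mean with Hoeffding's inequality and the variance with Chebyshev's. We keep their split and the $2\epsilon$ argument of Tuyls et al. We know of no later proof or correction of their theorem.

Mean-variance estimation has also been studied for bandits (Sani et al., 2012; Vakili & Zhao, 2016; Hu et al., 2022). The last of these works covers sub-Gaussian rewards by means of sub-exponential concentration, for the variance estimator with divisor $n$. That route needs more machinery, and in return gives a better, logarithmic dependence on the failure probability.

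Our ingredients are classical. The orthogonal sum is the Hoeffding decomposition of the sample variance, from the theory of U-statistics (Hoeffding, 1948; van der Vaart, 1998, Chapters 11–12). The resulting variance formula is well known (see Benhamou, 2018). The fourth-moment estimate is a case of a standard sub-Gaussian moment bound (Buldygin & Kozachenko, 2000, Chapter 1). We prove each of them where it is used. Our contribution is the shorter argument they give, together with the correction and the counterexamples.

*Table 1. Comparison of the two proofs. The failure probability allowed per entry is $\eta$, defined in Section 4.1.*

| Step | Gao et al. (2021) | **This paper** |
|---|---|---|
| Mean square error of $V$ | Three quartic sums and their mixed moments | **One orthogonal sum** |
| Fourth moment | Stated without proof, with $\omega^2$ in place of $\omega^4$ | **Derived from $t\le e^{t-1}$** |
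| Failure bound per entry | $\eta/2+\eta$ | **$\eta/2+\eta/2$** |

## 4 Equilibria of Risk-Averse Meta-Games

How many simulations are enough to trust an equilibrium of $\hat h$? We first recall the published answer and then state the result. All proofs are in the Appendix.

### 4.1 The published sample size

Fix $\epsilon>0$ and $\delta\in(0,1)$. The guarantee in question is:

> **(G)** With probability at least $1-\delta$, every Nash equilibrium of $\hat h$ is a $2\epsilon$-Nash equilibrium of $h$.

Put
$$\eta=1-(1-\delta)^{1/M},\qquad N(a,C)=\max\left\{\frac{8R^2}{\epsilon^2}\log\frac4\eta,\ \ \frac{C\beta^2\omega^{a}}{\epsilon^2\eta}\right\}.$$

Since $\Gamma(2)=1$, Theorem 4 of Gao et al. asserts (G) under Assumption 1 for $n\ge N(2,64)$. Its proof multiplies the success probabilities of the $M$ entries, so it treats entries as sampled independently. It also bounds the fourth central moment by $16\omega^2$, whereas the standard estimate is $16\omega^4$ (Rigollet & Hütter, 2023, Lemma 1.4). This slip makes the printed statement false, and no change of the constant $64$ repairs it.

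**Proposition 1.** Let $a\ne4$, $C>0$, $\delta\in(0,1)$, $p\ge1$ and $k\ge2$. There is a game with $p$ players and $k$ strategies each, satisfying Assumption 1 and with entries sampled independently, in which (G) fails for some $\beta,\epsilon>0$ and some $n\ge N(a,C)$.

### 4.2 The guarantee

With the one remaining exponent the theorem is true, and the constant can be lowered.

**Theorem 1.** Under Assumption 1, with entries sampled independently, (G) holds whenever
$$n\ \ge\ \max\left\{\frac{8R^2}{\epsilon^2}\log\frac4\eta,\ \ \frac{128\,\beta^2\omega^4}{3\,\epsilon^2\eta}\right\}.\tag{3}$$

In particular, $n\ge N(4,64)$ always suffices. The printed bound $n\ge N(2,64)$ suffices when $\omega^2\le3/2$, because then $\frac{128}{3}\omega^4\le64\omega^2$. Since $\omega$ may be replaced by $\min(\omega,R)$ in (3), it also suffices when $R^2\le3/2$.

### 4.3 Dependent entries

Players who trade in the same simulation generally have dependent returns. This does no harm at the usual confidence levels, but a statement covering every $\delta$ needs some hypothesis on the joint law.

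**Proposition 2.** Let Assumption 1 hold, let $n\ge N(4,64)$, and allow arbitrary dependence between the samples of different entries.

1. If $\delta\le0.3$, then (G) holds.
2. For $\delta$ close to $1$, (G) can fail, even with $R=\omega=1$.

## 5 Discussion

The need for the fourth power can be seen from units. Multiply all returns by $\lambda$. The problem is unchanged if we multiply $R$, $\omega$ and $\epsilon$ by $\lambda$ and divide $\beta$ by $\lambda$. However, $\beta^2\omega^a/\epsilon^2$ is then multiplied by $\lambda^{a-4}$. Proposition 1 turns this observation into a counterexample.

The proof of Theorem 1 uses boundedness only through (2). The usual Chernoff bound derives (2) from (1) with $\omega$ in place of $R$. The theorem therefore also holds for unbounded sub-Gaussian returns, with the same substitution in (3). We do not claim that the dependence on $\eta$ is optimal.

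## 6 Conclusions

We have given a short proof of the equilibrium guarantee for mean-variance meta-games, based on writing the error of the sample variance as an orthogonal sum. The published sample size is valid for normalized returns. In general $\omega^2$ must be replaced by $\omega^4$, after which the published constants are more than sufficient.

# Appendix

## A Proof of Theorem 1

Fix an entry $(i,\pi)$. Write $Z=X-\mathbb E[X]$, $Z_j=X_j-\mathbb E[X]$, $\sigma^2=\mathbb E[Z^2]$ and $\mu_4=\mathbb E[Z^4]$.

**Step 1: orthogonality.** Since $(n-1)V=\sum_jZ_j^2-\frac1n\big(\sum_jZ_j\big)^2$,
$$V-\sigma^2=\frac1n\sum_j(Z_j^2-\sigma^2)-\binom n2^{-1}\sum_{j<l}Z_jZ_l .$$
Any two distinct summands are orthogonal. Indeed, some variable occurs in only one of the two, and integrating over that variable gives zero. Hence
$$\mathbb E\big[(V-\sigma^2)^2\big]=\frac{\mu_4-\sigma^4}{n}+\binom n2^{-1}\sigma^4\le\frac{\mu_4+\sigma^4}{n}.$$

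**Step 2: moments.** By (1), $1+c^2\sigma^2/2\le\mathbb E[\cosh cZ]\le e^{c^2\omega^2/2}$. Letting $c\to0$ gives $\sigma^2\le\omega^2$. Taking the fourth power of $t\le e^{t-1}$ at $t=|Z|/(2\omega)$ gives
$$\frac{\mu_4}{16\,\omega^4}\le e^{-4}\,\mathbb E\big[2\cosh(2Z/\omega)\big]\le2e^{-2}.$$
Since $32e^{-2}=4.330\ldots<13/3$, we get $\mu_4+\sigma^4\le\frac{16}3\omega^4$.

**Step 3: one entry.** If $|\hat h^i(\pi)-h^i(\pi)|>\epsilon$, then $|\bar X-\mathbb E[X]|>\epsilon/2$ or $|V-\sigma^2|>\epsilon/(2\beta)$. By (2), Chebyshev's inequality and (3),
$$\mathbb P\big[|\hat h^i(\pi)-h^i(\pi)|>\epsilon\big]\le2e^{-n\epsilon^2/(8R^2)}+\frac{64\beta^2\omega^4}{3n\epsilon^2}\le\frac\eta2+\frac\eta2.\tag{4}$$

**Step 4: the game.** By independence, all $M$ entries have error at most $\epsilon$ with probability at least $(1-\eta)^M=1-\delta$. On this event the same error bound holds at mixed profiles, by averaging. So for every Nash equilibrium $\mathbf x$ of $\hat h$, every player $i$ and every $\pi^i\in S^i$,
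$$h^i(\pi^i,\mathbf x^{-i})\le\hat h^i(\pi^i,\mathbf x^{-i})+\epsilon\le\hat h^i(\mathbf x)+\epsilon\le h^i(\mathbf x)+2\epsilon.\qquad\blacksquare$$

## B Proof of Proposition 1

The numbers $p,k,\delta$ determine $M$ and $\eta$. Let $n=\lceil200\log(4/\eta)\rceil$, and choose $q\in(0,1)$ with $(1-q)^{nM}>\delta$. For $R>0$ set
$$\omega=R,\qquad\epsilon=R/5,\qquad\beta=1/(qR).$$
Then
$$N(a,C)=\max\left\{200\log\frac4\eta,\ \ \frac{25\,C\,R^{a-4}}{q^2\eta}\right\}.$$
Since $a\ne4$, we can choose $R$ so that $n\ge N(a,C)$.

Give each player one risky strategy, which returns $-R$ with probability $q$ and $0$ otherwise, whatever the others play. All remaining strategies are safe and always return $-R/2$. Sample entries independently. The returns lie in $[-R,R]$, so Assumption 1 holds. The true payoff of a safe strategy is $-R/2$, and that of the risky strategy is
$$-qR-\beta R^2q(1-q)=-R.$$

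With probability at least $(1-q)^{nM}>\delta$, the return $-R$ is never observed. Every risky entry of $\hat h$ then equals $0$, so the unique Nash equilibrium of $\hat h$ has all players choosing the risky strategy. In the true game, each of them gains $R/2>2\epsilon$ by switching to a safe one. Thus (G) fails. $\blacksquare$

## C Proof of Proposition 2

**Part 1.** For $n\ge N(4,64)$, the two terms in (4) are at most $\eta/2$ and $\eta/3$. By a union bound, the probability that some entry has error greater than $\epsilon$ is at most
$$\tfrac56M\eta\le-\tfrac56M\log(1-\eta)=-\tfrac56\log(1-\delta)\le\delta.$$
The last inequality holds at $\delta=0$, and at $\delta=0.3$ because $-\log0.7<0.36$. By convexity it holds in between. The final chain of inequalities in Step 4 now gives (G).

**Part 2.** Let $n=300$, and take one player for each $n$-element subset $A$ of $\{1,\dots,2n\}$. All entries share the same independent uniform draws $U_1,\dots,U_n$ from $\{1,\dots,2n\}$. Player $A$ has two strategies. The safe one always returns $1/2$. In simulation $j$, the risky one returns $1$ if $U_j\in A$ and $-1$ otherwise.

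Take $R=\omega=1$, $\beta=\epsilon=1/4$ and $\delta=1-2^{-M}$. Then $\eta=1/2$, and
$$N(4,64)=\max\{128\log8,\ 128\}<n.$$

Some set $A$ always contains all the draws. For that player the risky strategy has meta-game payoff $1$, so it is played in every Nash equilibrium of $\hat h$. Its true payoff is $-1/4$, and switching to the safe strategy gains $3/4>2\epsilon$. The event in (G) therefore has probability $0<1-\delta$. $\blacksquare$
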